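# $\mathcal L_2$ Observers for Unknown Inputs with Unknown Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended state observers with certified $\mathcal L_2$ performance are designed for one given model of the unknown input. We study how far this requirement can be removed. Suppose that a nonlinear plant has an extended state observer with gain $\gamma$ for the model $\dot w=v$, of the kind that Corless and Chakrabarty obtain from a linear matrix inequality. We construct one adaptive observer whose gain is at most $c_*\gamma$ for every linear model $\dot w=M(s)v$, of any order, that has no poles in the open right half-plane and satisfies $\|M(i\omega)\|\le1$ for $|\omega|\ge\Omega$ and $\int\log^+\|M(i\omega)\|\,d\omega\le\Omega$. Here $c_*$ is an absolute constant and $\Omega=1/(c_*\gamma)$. In general, the order of $\Omega$ cannot be improved and no linear observer has this property.

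We also treat stable, biproper, nonminimum-phase linear plants with one input, one output and no imaginary zeros. One observer matches all time-invariant linear observers with sensitivity peak at most $\Gamma$ to within a factor $O(\Gamma)$, apart from noise and initial-state terms. If the unstable zeros are simple, this order is optimal among all causal observers. Our observers use unbounded memory.

## 1 Introduction

A disturbance or fault acting on a plant often has to be estimated before it can be countered. An extended state observer does this by attaching a model of the input to the plant. For nonlinearities obeying incremental quadratic constraints [2], Corless and Chakrabarty [1] obtain such an observer from a linear matrix inequality (LMI). They certify the $\mathcal L_2$ gain from the signal driving the input model to the estimation error, so the input itself may be unbounded. LMI designs for these nonlinearities continue to be extended; see for example [3].

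The guarantee in [1] is tied to the model chosen by the designer. An observer built for $\dot w\in\mathcal L_2$ generally has infinite error energy when $w$ is a ramp or a sinusoid. Adaptive internal models [4, 5] handle unknown frequencies and orders, but their guarantees concern undriven models. Kjellqvist and Rantzer [6] and Kjellqvist [7] bound the pointwise error for a finite set of linear systems, and [6] lists prescribed gains and infinite sets as future work. Structure-blind filtering [8, 9] and online least squares [10] compete with an unknown linear filter, with bounds on statistical risk or on a regret that grows with the horizon. We know of no earlier observer with a horizon-independent $\mathcal L_2$ gain over a class of driven models of unrestricted order and unknown frequencies.

In this paper, we construct such an observer for every plant on which the first-order design of [1] succeeds and is well posed (Theorem 1). It serves all linear models that meet a bandwidth condition and a logarithmic integral condition. For a class of scalar nonminimum-phase plants, we then determine the cost of not knowing the model up to a constant factor (Theorems 2 and 3). For linear observers, even time-varying and infinite-dimensional ones, that cost can be exponential in the number of models.

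Several ingredients are borrowed. Fitting a filter to the data and commuting it with an ideal filter is the idea of [8, 9]. Orthogonality of least-squares prediction filters is classical [11], induced-norm bounds for least-squares estimators appear in [12], and doubling a regularization parameter is standard in online learning. The lower bounds develop the Poisson integral constraints of [13]; related limits for nonlinear systems are in [14]. The main new step is Lemma 1, an $\mathcal L_2$ bound for the fitted filter that is independent of the horizon and needs neither bounded nor exciting data.

## 2 Problem statement

### 2.1 Systems under consideration

The plant is
$$\dot x=Ax+B_ff(t,y,q)+Bw,\qquad q=C_qx+D_qw,\qquad y=Cx+Dw+D_nn. \tag{1}$$
Here $w(t)\in\mathbb R^{n_w}$ is the unknown input, $y$ is measured, and $n$ is locally square integrable noise. The case $D_n=0$ is allowed. We consider trajectories defined on $[0,\infty)$. An *input model* is a system with state $x_m$, unknown locally square integrable input $v$, and output $w$.

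Signals vanish for $t<0$ unless stated otherwise, and $\|\cdot\|_T$ is the $\mathcal L_2$ norm on $(-\infty,T]$. A time-invariant filter, its transfer function and its impulse response (kernel) share one symbol. Juxtaposition denotes convolution. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the kernel, and $\|\cdot\|_\infty$ is the $\mathcal H_\infty$ norm.

**Definition 1.** For $\Omega>0$, the class $\mathcal M(\Omega)$ consists of the models $\dot w=Mv$, where $M$ is a proper real rational matrix with no poles in the open right half-plane and
$$\|M(i\omega)\|\le1\ \text{ for }|\omega|\ge\Omega,\qquad \int_{-\infty}^\infty\log^+\|M(i\omega)\|\,d\omega\le\Omega. \tag{2}$$
The state $x_m$ consists of $w$ and the state of a minimal realization of $M$.

**Remark 1.** The class contains the model $\dot w=v$ of [1]. For every $m\ge1$ it contains the integrator chain
$$M_m(s)=\Big(\frac{\Omega}{2ms}\Big)^mI. \tag{3}$$
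More generally, suppose that each pole of $M$ is stable or is imaginary with modulus less than $\Omega$. By dominated convergence, a small positive multiple of $M$ satisfies (2). This covers any number of driven oscillators with unknown frequencies below $\Omega$.

### 2.2 Problem statement

An *observer* is any causal map from plant outputs $y$ to locally square integrable estimates $\hat w$. It is *linear* if this map is linear.

**Definition 2.** An observer has *level* $\gamma$ for an input model, with *offset* $\delta\ge0$, if there is a finite $\beta$ such that
$$\|\hat w-w\|_T\le\gamma\|v\|_T+\beta\big(|x(0)|+|x_m(0)|+\|n\|_T\big)+\delta \tag{4}$$
for all trajectories and all $T$.

We seek one observer with a common level for many models. The constant $\beta$ may depend on the model. Our constructions achieve any prescribed offset, and our lower bounds allow any finite offset.

The starting point is an observer for $\dot w=v$, with an extra input $u$ added to the equation for $\hat w$. Let $\xi=(x,w)$ and $\hat\xi=(\hat x,\hat w)$.

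**Condition 1.** There are $\gamma,\beta>0$ and a system
$$\dot{\hat\xi}=\mathcal F(t,\hat\xi,y)+\begin{bmatrix}0\\u\end{bmatrix},\qquad\hat\xi(0)=0, \tag{5}$$
that satisfies the Carathéodory conditions and is locally Lipschitz in $\hat\xi$ along every plant output. Whenever $\dot w$ and $u$ are locally square integrable, its solutions satisfy
$$\|\hat w-w\|_T\le\gamma\|\dot w-u\|_T+\beta\big(|\xi(0)|+\|n\|_T\big), \tag{6}$$
$$|\hat\xi(T)-\xi(T)|\le\beta\big(\|\dot w-u\|_T+|\xi(0)|+\|n\|_T\big). \tag{7}$$

**Remark 2.** Suppose the LMI of [1, Theorem 1] is feasible for the model $\dot w=v$, with inputs $(v,n)$ and performance output $\hat w-w$. The dissipation inequality proved there gives (6) and (7) with $u=0$. Adding $u$ only replaces $v$ by $v-u$ in the error equation. Hence Condition 1 holds if the resulting observer has the stated regularity.

## 3 Proposed observers

We generate $u$ by adaptively differentiating $\hat w$. The differentiator is assembled from copies of one adaptive filter.

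**The adaptive filter.** Let $\mathcal V\subset\mathcal L_2(0,\infty)$ be a closed subspace that is invariant under delays. Let $k\ne0$ be a column of $n_k$ kernels in $\mathcal L_2(0,\infty)$. Assume that there are $\tau\ge0$ and matrices $N(\Delta)$ with
$$k(\cdot-\Delta)-N(\Delta)k\in\mathcal V^{n_k}\quad(\Delta\ge\tau),\qquad\theta:=\tau+\int_\tau^\infty\|N(\Delta)\|\,d\Delta<\infty. \tag{8}$$
Fix $R\ge\|k\|_2$ and $\lambda_0>0$. For a scalar, locally square integrable signal $g$, define
$$\Phi(t,\lambda)=\min_{\sigma\in k+\mathcal V^{n_k}}\Big(\|\sigma\|_2^2+\lambda^{-1}\|\sigma g\|_t^2\Big). \tag{9}$$
Let $\lambda(t)$ be the smallest of $\lambda_0,2\lambda_0,4\lambda_0,\dots$ with $\Phi(t,\lambda)<2R^2$, and let $\sigma_t$ be the corresponding minimizer. Both depend only on $g|_{[0,t]}$.

The choice $\sigma=k$ shows that $\lambda(t)$ is finite. It is nondecreasing, so it has finitely many jumps on bounded intervals. For fixed $\lambda$, the quadratic form in (9) is coercive. Its operator is continuously differentiable in $t$, because $t\mapsto g(t-\cdot)$ is continuous in $\mathcal L_2(0,\infty)$, and is locally Lipschitz in $g|_{[0,t]}$. The minimizer inherits both properties.

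**The differentiator.** Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Choose it so that the inverse Fourier transform $\psi$ of $(1+i\omega)\chi(\omega)$ satisfies
$$\psi(t)=O\big(e^{-|t|^{2/3}}\big). \tag{10}$$
Such cutoffs are classical [15]; any Gevrey cutoff of order less than $3/2$ will do.

Let $\psi_+$ be the restriction of $\psi$ to $[0,\infty)$. For $j\ge1$, write its restriction to $[-j,1-j)$ as $\alpha_jk_j(\cdot+j)$, where $\alpha_j\ge0$, $\|k_j\|_2=1$ and $k_j$ is supported in $[0,1]$. The $j$th adaptive filter has the data
$$k=k_j,\qquad\mathcal V=\mathcal L_2(j,\infty),\qquad R=R_j:=c_1e^{2\sqrt j},$$
where $c_1\ge1$ is the absolute constant of Lemma 3. It satisfies (8) with $N=0$ and $\theta=\tau=j$.

Run these filters on each component of $g=\frac{s}{s+1}\hat w$. Denote the minimizers by $\sigma_t^j$, and define componentwise
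$$(\mathcal D_1\hat w)(t)=(\psi_+g)(t)+\sum_{j\ge1}\alpha_j\big((k_j-\sigma^j_t)g\big)(t+j). \tag{11}$$
This map is causal because $k_j-\sigma_t^j$ is supported in $[j,\infty)$. The sum is finite because $\sigma_t^j=k_j$ for $t\le j$.

**The observer.** The proposed observer is (5) with
$$u(t)=(\mathcal D_\Omega\hat w)(t):=\big(\mathcal D_1[\Omega\,\hat w(\cdot/\Omega)]\big)(\Omega t). \tag{12}$$

**Theorem 1.** *There is an absolute constant $c_*$ with the following property. Suppose Condition 1 holds, and let $\Omega=1/(c_*\gamma)$ and $\delta>0$. For sufficiently small $\lambda_0$, the observer (5), (12) has level $c_*\gamma$, with offset $\delta$, for every model in $\mathcal M(\Omega)$.*

We prove this in Section 5.

**Remark 3.** By (3), this one observer has gain at most $c_*\gamma(2c_*\gamma m)^m$ from $w^{(m+1)}$ to the error, for all $m\ge1$ simultaneously. By Remark 1, its error is in $\mathcal L_2$ whenever $n\in\mathcal L_2$ and $w$ is a polynomial plus finitely many sinusoids with frequencies below $\Omega$.

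**Remark 4.** The offset can be removed, though not constructively. The constants $\beta$ below do not depend on $\delta$, so the estimates for $\delta=1,\frac12,\frac13,\dots$ are bounded in each $\mathcal L_2(0,T)$. Their weak limit along a fixed free ultrafilter depends causally on $y$. By weak lower semicontinuity, it satisfies (4) with $\delta=0$. The same argument applies to Theorem 2.

### 3.1 $\mathcal L_2$ performance of the adaptive filter

**Lemma 1.** *Fix $T>0$.*

*(a) If some $\sigma^*\in k+\mathcal V^{n_k}$ has $\|\sigma^*\|_2\le R$ and $\|\sigma^*g\|_T\le E$, then $\lambda(T)\le\max\{\lambda_0,2E^2/R^2\}$.*

*(b) Suppose $\phi=z+Fg+\varepsilon g$ on $(-\infty,T]$, where $z\in\mathcal L_2(-\infty,T)$, $F$ is a kernel in $\mathcal L_2(0,\infty)$, and $\varepsilon\in\{0,1\}$. Then*
$$\Big(\int_0^T|(\sigma_t\phi)(t)|^2dt\Big)^{1/2}\le2R\sqrt\theta\,\Big(\|z\|_T+\sqrt{\lambda(T)}\,\|F\|_2\Big)+2\varepsilon R\sqrt{\lambda(T)}. \tag{13}$$

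*Proof.* If $\lambda>E^2/R^2$, the choice $\sigma^*$ gives $\Phi(T,\lambda)<2R^2$. This proves (a).

For (b), define two elements of $\mathcal L_2(\mathbb R)^{n_k}$ by
$$p_t(\rho)=\sigma_t(t-\rho),\qquad r_t(\rho)=(\sigma_tg)(t-\rho)\,\mathbf 1_{\rho\ge0}.$$
Extend $z$ by zero after $T$. Since convolutions commute,
$$\big(\sigma_t(z+Fg)\big)(t)=\langle p_t,z\rangle+\langle r_t,F\rangle. \tag{14}$$

We first show that the pairs $(p_t,r_t)$ are almost orthogonal. Introduce the matrix-valued form
$$[\sigma,\tilde\sigma]_t=\int_0^\infty\sigma(\rho)\tilde\sigma(\rho)^\top d\rho+\frac1{\lambda(t)}\int_0^t(\sigma g)(\rho)\,(\tilde\sigma g)(\rho)^\top d\rho .$$
The problem (9) separates into its components. Hence optimality gives $[\eta,\sigma_t]_t=0$ for all $\eta\in\mathcal V^{n_k}$.

Let $0\le t'\le t$, $\Delta=t-t'$ and $\tilde\sigma=\sigma_{t'}(\cdot-\Delta)$. A change of variable gives
$$\mathcal G(t',t):=\int p_{t'}p_t^\top+\frac1{\lambda(t)}\int r_{t'}r_t^\top=[\tilde\sigma,\sigma_t]_t.$$
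The trace of $[\sigma_t,\sigma_t]_t$ is less than $2R^2$. So is
$$\operatorname{tr}[\tilde\sigma,\tilde\sigma]_t=\|\sigma_{t'}\|_2^2+\|\sigma_{t'}g\|_{t'}^2/\lambda(t),$$
because $\lambda(t)\ge\lambda(t')$. The Cauchy–Schwarz inequality yields $\|\mathcal G(t',t)\|\le2R^2$.

If $\Delta\ge\tau$, then (8) and delay invariance give $\tilde\sigma-N(\Delta)\sigma_t\in\mathcal V^{n_k}$. In that case
$$\mathcal G(t',t)=N(\Delta)[\sigma_t,\sigma_t]_t,\qquad\|\mathcal G(t',t)\|\le2R^2\|N(\Delta)\|.$$

Now take any $\mu\in\mathcal L_2(0,T)^{n_k}$ and put
$$X_t=\int_0^t\mu(t')^\top p_{t'}\,dt',\qquad Y_t=\int_0^t\mu(t')^\top r_{t'}\,dt',\qquad Q(t)=\|X_t\|_2^2+\frac{\|Y_t\|_2^2}{\lambda(t)}.$$
The function $Q$ cannot increase at a jump of $\lambda$. Between jumps,
$$\dot Q(t)=2\int_0^t\mu(t')^\top\mathcal G(t',t)\mu(t)\,dt'.$$
Young's convolution inequality therefore gives $Q(T)\le4R^2\theta\|\mu\|_2^2$. The inner product of (14) with $\mu$ equals
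$$\langle X_T,z\rangle+\langle Y_T,F\rangle\le\sqrt{Q(T)}\,\Big(\|z\|_T+\sqrt{\lambda(T)}\|F\|_2\Big).$$
By duality, this gives the first term of (13).

Finally, on an interval where $\lambda(t)=\lambda$, differentiating (9) at its minimizer gives $\partial_t\Phi=|(\sigma_tg)(t)|^2/\lambda$. The integral of $|(\sigma_tg)(t)|^2$ over that interval is thus at most $2R^2\lambda$. Summing over the dyadic values of $\lambda$ gives at most $4R^2\lambda(T)$, which yields the last term. ∎

## 4 Linear plants

In this section $f=0$ and $G(s)=D+C(sI-A)^{-1}B$.

**Condition 2.** The signals $w$ and $y$ are scalar, $A$ is Hurwitz and $D\neq0$. The function $G$ has no imaginary zeros and at least one zero in the open right half-plane.

Write $G=G_ob$, where $b(s)=\prod_j(s-\zeta_j)/(s+\bar\zeta_j)$ contains the unstable zeros. Both $G_o$ and $1/G_o$ are stable and proper. Hence $g=G_o^{-1}y$ satisfies
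$$g=bw+d,\qquad\|d\|_T\le\text{const}\cdot\big(|x(0)|+\|n\|_T\big). \tag{15}$$
Every stable time-invariant linear observer has the form $\hat w=Fg$ with a real $F\in\mathcal H_\infty$. When $d=0$ its error is $-Sw$, where $S=1-Fb$ is its *sensitivity*. Let $\mathcal S_\Gamma$ be the set of these sensitivities with $\|S\|_\infty\le\Gamma$.

**Theorem 2.** *Under Condition 2 there is a constant $c_2$, depending only on the plant, with the following property. For every $\Gamma\ge1$ and $\delta>0$, one observer satisfies*
$$\|\hat w-w\|_T\le c_2\Gamma\inf_{S\in\mathcal S_\Gamma}\|Sw\|_T+c_2\Gamma^2\big(|x(0)|+\|n\|_T\big)+\delta \tag{16}$$
*for all locally square integrable $w$ and all $T$. In particular, it has level $c_2\Gamma$ for every input model, linear or not, for which some observer with sensitivity in $\mathcal S_\Gamma$ has level $1$.*

*Proof.* Let $\mathcal V=b\,\mathcal L_2(0,\infty)$. Its orthogonal complement consists of the strictly proper rational functions with the denominator of $b$. This complement has an orthonormal basis $k(t)=e^{A_bt}B_b$ with $A_b$ Hurwitz, and $1-b=C_bk$ for some row $C_b$. Since $\int k(t-\Delta)k(t)^\top dt=e^{A_b^\top\Delta}$, condition (8) holds with $\tau=0$ and $N(\Delta)=e^{A_b^\top\Delta}$.

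Run the adaptive filter on $g$ with $R=\sqrt{n_k}\,\Gamma$. Write $\sigma_t=k-bH_t$ with $H_t\in\mathcal L_2(0,\infty)^{n_k}$, and set
$$\hat w(t)=g(t)+C_b(H_tg)(t).$$

Fix $T$ and $S=1-Fb\in\mathcal S_\Gamma$. The filter $b$ is unitary on $\mathcal L_2(\mathbb R)$. So there is a two-sided signal $\tilde d$ with $b\tilde d=d\mathbf 1_{[0,T]}$ and $\|\tilde d\|_2=\|d\|_T$. Put $\tilde w=w+\tilde d$. Then $g=b\tilde w$ on $(-\infty,T]$, and therefore
$$\hat w(t)=\tilde w(t)-C_b(\sigma_t\tilde w)(t),\qquad0\le t\le T. \tag{17}$$

Let $E=\|S\tilde w\|_T$, so that $E\le\|Sw\|_T+\Gamma\|d\|_T$. The kernel $\sigma^*=kS$ lies in $k+\mathcal V^{n_k}$, and
$$\|\sigma^*\|_2\le R,\qquad\|\sigma^*g\|_T=\|kbS\tilde w\|_T\le\|k\|_\infty E.$$
Lemma 1(a) gives $\sqrt{\lambda(T)}\le\sqrt{\lambda_0}+\sqrt2\,\|k\|_\infty E/R$.

On $(-\infty,T]$ we also have
$$\tilde w=(1-b)S\tilde w+(1-b)Fg+g,$$
with $\|(1-b)S\tilde w\|_T\le2E$ and $\|(1-b)F\|_2\le2\Gamma|C_b|$. By Lemma 1(b), the last term of (17) has norm at most $\text{const}\cdot(\Gamma E+\Gamma^2\sqrt{\lambda_0})$. Together with (15), this proves (16) for small $\lambda_0$. ∎

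### 4.1 Limits on achievable performance

For $\operatorname{Re}\zeta>0$, let $dP_\zeta=\dfrac{\operatorname{Re}\zeta}{\pi|i\omega-\zeta|^2}\,d\omega$ be the Poisson measure.

**Lemma 2.** *Suppose Condition 2 holds and $\zeta$ is an unstable zero of $G$. Consider $K$ models $w=W_lv$, where the $W_l$ are nonzero proper real rational functions, minimally realized, with no poles in the open right half-plane. Suppose one observer has level $\gamma$ for all of them. If $K=2$, or if the observer is linear, then*
$$\gamma\ge\frac1{\sqrt K}\exp\int\log\max_l|W_l(i\omega)|\,dP_\zeta. \tag{18}$$

*Proof.* Let $W$ be a real rational spectral factor with $|W|^2=\sum_l|W_l|^2$ on the imaginary axis and no zeros or poles in the open right half-plane. The functions $U_l=W_l/W$ are stable and proper, and $\sum_l|U_l|^2=1$ on the axis.

Consider the two-sided signals $\nu(t)=\operatorname{Re}(\kappa e^{\zeta t})\mathbf 1_{t\le0}$ for $\kappa\in\{1,i\}$. For $t\le0$ we have $(W\nu)(t)=\operatorname{Re}(\kappa W(\zeta)e^{\zeta t})$. One choice of $\kappa$ gives
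$$\nu\neq0,\qquad\|W\nu\|_{\mathcal L_2(-\infty,0)}\ge|W(\zeta)|\,\|\nu\|_2. \tag{19}$$
Indeed, for real $\zeta$ take $\kappa=1$. Otherwise both signals are nonzero, and the squares of the two sides have equal sums over $\kappa$.

Let $v_l=U_l^*\nu$, where the star denotes the adjoint on $\mathcal L_2(\mathbb R)$. These signals decay exponentially as $t\to-\infty$. Moreover, $\sum_l\|v_l\|_2^2=\|\nu\|_2^2$ and $\sum_lU_lv_l=\nu$.

Drive model $l$ and the plant with $v_l$, from rest at $-\infty$ and without noise. The inputs $w_l=W_lv_l$ sum to $W\nu$. Since $G(\zeta)=0$, the outputs sum to zero for $t\le0$.

Start the observer at time $-L$ on each of these trajectories. If it is linear, its $K$ estimates sum to zero on $[-L,0]$. If $K=2$, use $v_1$ and $-v_2$ instead; these give equal outputs, and hence equal estimates, on $[-L,0]$. In both cases, (4) and the triangle inequality give
$$\|W\nu\|_{\mathcal L_2(-L,0)}\le\gamma\sum_l\|v_l\|_2+o(1)\le\gamma\sqrt K\,\|\nu\|_2+o(1)\qquad(L\to\infty).$$
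Here the offsets have been eliminated by scaling all trajectories by a large factor, and the $o(1)$ term comes from the states at time $-L$.

By (19), $\gamma\ge|W(\zeta)|/\sqrt K$. Poisson's formula $\log|W(\zeta)|=\int\log|W|\,dP_\zeta$ now gives (18). ∎

**Theorem 3.** *Suppose Condition 2 holds and the unstable zeros are simple. There is $c_3>0$, depending only on the plant, such that for every $\Gamma>1/c_3$ and $K\ge2$ there are $K$ linear time-invariant input models with the following properties.*

1. *Each model admits an observer with level $1$ and sensitivity in $\mathcal S_\Gamma$.*
2. *If $K=2$, every observer with a common level $\gamma$ for the models has $\gamma\ge c_3^2\,\Gamma$.*
3. *Every linear observer with a common level $\gamma$ has $\gamma\ge(c_3\Gamma)^K/\Gamma$.*

*Proof.* Choose an unstable zero $\zeta$ that maximizes $\alpha=\operatorname{Re}(1/\zeta)$. By Lagrange interpolation in the variable $1/(s+1)$, there is $c\ge1$ with the following property: any conjugate-symmetric values at the $\zeta_j$ are taken by a stable proper real rational function whose $\mathcal H_\infty$ norm is at most $c$ times their largest modulus.

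Let $c_3=1/(4c)$ and define $a>0$ by $\Gamma=2ce^{a\alpha}$. Put
$$V_m(s)=\Big(1+\frac a{ms}\Big)^m.$$
Then $\|1/V_m\|_\infty\le1$, and $V_m(s)\to e^{a/s}$ for $s\ne0$. For large $m$ there is therefore an interpolant $Q_m$ of the values $V_m(\zeta_j)$ with $\|Q_m\|_\infty\le\Gamma$.

The function $S=Q_m/V_m$ equals $1$ at every $\zeta_j$, so $S\in\mathcal S_\Gamma$. It satisfies $\|SV_m/\Gamma\|_\infty\le1$. Its $m$-fold zero at the origin maps the free responses of $V_m$ into $\mathcal L_2$. Hence it gives level $1$ for the model $w=\Gamma^{-1}V_mv$.

The functions $\varphi_m(\omega)=\log|V_m(i\omega)|$ are nonnegative and tend to zero for $\omega\ne0$, while
$$\int\varphi_m\,dP_\zeta=\log|V_m(\zeta)|\to a\alpha.$$
For any $P_\zeta$-integrable $\varphi\ge0$, dominated convergence gives $\int\min(\varphi,\varphi_m)\,dP_\zeta\to0$. Therefore
$$\int\max(\varphi,\varphi_m)\,dP_\zeta\to\int\varphi\,dP_\zeta+a\alpha. \tag{20}$$
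We can thus choose large $m_1<\dots<m_K$ successively so that $\int\max_l\varphi_{m_l}\,dP_\zeta\ge Ka\alpha-1$. For the corresponding models, the right side of (18) is at least
$$\frac{e^{Ka\alpha-1}}{\Gamma\sqrt K}=\frac{(2c_3\Gamma)^K}{e\sqrt K\,\Gamma}\ge\frac{(c_3\Gamma)^K}{\Gamma}.$$
Lemma 2 gives both lower bounds. ∎

Thus the factor $\Gamma$ in front of the infimum in (16) has the best possible order. For $\Gamma>1/c_3$, no linear observer has any finite common level on the class of models in Theorem 2.

#### 4.1.1 Connection to classical integral constraints

For time-invariant linear observers, (18) follows from $S(\zeta)=1$ and the Poisson integral [13]. Lemma 2 shows that, for two models, this constraint binds every causal observer. For three models it does not: on the models of Theorem 3, linear observers need a level of order at least $\Gamma^2$, while the observer of Theorem 2 has level $c_2\Gamma$.

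## 5 Proof of Theorem 1

We first show that every model in $\mathcal M(1)$ has linear predictors whose size grows subexponentially with the prediction horizon.

**Lemma 3.** *There is an absolute constant $c_1\ge1$ with the following property. For every model in $\mathcal M(1)$ there is a real scalar $h\in\mathcal H_\infty$ with $\|h\|_\infty\le1$ and $\|hM\|_\infty\le1$. For each $j\ge1$ there is also a causal kernel $\ell_j$ such that, with $S_j=h(1+\ell_j)$, the kernel of $S_j-1$ vanishes on $[0,j)$ and*
$$1+\|\ell_j\|_1\le R_j,\qquad\|S_j-1\|_2\le R_j,\qquad R_j=c_1e^{2\sqrt j}.$$

*Proof.* Define the outer function
$$h(s)=\exp\Big(-\frac1\pi\int_{-1}^1\frac{\log^+\|M(i\omega)\|}{s-i\omega}\,d\omega\Big).$$
Since $M$ is rational with no unstable poles, $\log\|M(s)\|$ is at most the Poisson integral of $\log^+\|M(i\omega)\|$. That integral is $-\log|h(s)|\ge0$, which proves the two $\mathcal H_\infty$ bounds.

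By (2),
$$|\log h(s)|\le\frac1{\pi\operatorname{dist}(s,[-i,i])}. \tag{21}$$
Because $|h-1|\le\min\{2,|\log h|\}$, the norm $\|h-1\|_2$ is bounded by an absolute constant.

Put $\ell=1/h-1$ and let $0<\rho\le1$. On $\operatorname{Re}s\ge\rho$ we have $|\ell|\le e^{1/(\pi\rho)}|\log h|$. By (21) and the Paley–Wiener theorem, $\ell$ has a causal kernel with
$$\|e^{-\rho t}\ell(t)\|_2\le\text{const}\cdot\rho^{-1}e^{1/(\pi\rho)}.$$
Let $\ell_j$ be the restriction of this kernel to $[0,j]$, and take $\rho=j^{-1/2}$. Then $\|\ell_j\|_2$ and $\|\ell_j\|_1$ are both $O\big(je^{(1+1/\pi)\sqrt j}\big)=O(e^{2\sqrt j})$, with absolute constants. Finally,
$$S_j-1=(h-1)+h\ell_j=-h(\ell-\ell_j).$$
The first expression gives the norm bound, and the second gives the support. ∎

**Lemma 4.** *There is an absolute constant $c_0$ with the following property. Given $\Omega,\delta'>0$, let $\lambda_0$ be sufficiently small. Then every model in $\mathcal M(\Omega)$ has a constant $\beta'$ such that*
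$$\|\mathcal D_\Omega(w+e)-\dot w\|_T\le c_0\big(\|v\|_T+\Omega\|e\|_T\big)+\beta'|x_m(0)|+\delta' \tag{22}$$
*for all its trajectories, all locally square integrable $e$ and all $T$.*

*Proof.* The scaling in (12) reduces the claim to $\Omega=1$. Fix $T$. By causality we may set $v$ and $e$ to zero after $T$. Then $w$ grows at most polynomially. Below, $\dot w$ is the derivative on $(0,\infty)$, extended by zero.

By minimality, an input $v_0$ on $[-1,0]$ steers the realization of $M$ from rest to its initial state. Thus $\dot w=M(v_0+v)-\eta$, where $\eta$ is the restriction of $Mv_0$ to $[-1,0]$. We can choose $v_0$ so that $\|v_0\|_2$ and $\|\eta\|_2$ are at most a model-dependent multiple of $|x_m(0)|$.

The signal supplied to the adaptive filters is
$$g=\frac1{s+1}\dot w+w(0)\exp(-t)\mathbf 1_{t\ge0}+\frac s{s+1}e.$$
Put $E=\|v\|_T+\|e\|_T+\beta''|x_m(0)|$. For a suitable model-dependent $\beta''$,
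$$\|hg\|_2\le E,\qquad\|\psi g-\dot w\|_2\le3E. \tag{23}$$
The first bound follows from Lemma 3. For the second, let $\check\chi$ be the kernel of $\chi$. Then
$$\psi g-\dot w=-(1-\chi)\dot w+w(0)\check\chi+\check\chi'e.$$
The multiplier $1-\chi$ vanishes near every imaginary pole of $M$, and $(1-\chi)M$ is bounded by $1$ because of (2). Also $|\omega\chi(\omega)|\le3$. This proves (23).

It remains to compare (11) with the noncausal signal $\psi g$. In each component,
$$(\psi g)(t)-\big(\mathcal D_1(w+e)\big)(t)=\sum_{j\ge1}\alpha_j(\sigma_t^jg)(t+j). \tag{24}$$
Consider one component, still written $g$, and let $E_g=\|hg\|_2$. Lemma 3 gives $\|S_j\|_\infty\le R_j$ and $\|S_jg\|_2\le R_jE_g$.

The kernel $\sigma^*=k_jS_j$ belongs to $k_j+\mathcal L_2(j,\infty)$. Since $\|k_j\|_1\le\|k_j\|_2=1$, it satisfies $\|\sigma^*\|_2\le R_j$ and $\|\sigma^*g\|_T\le R_jE_g$. By Lemma 1(a), the $j$th filter has $\lambda(T)\le\max\{\lambda_0,2E_g^2\}$.

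Next, write
$$g(\cdot+j)=z+Fg,\qquad z=(S_jg)(\cdot+j),\qquad F=(1-S_j)(\cdot+j).$$
The kernel $F$ is causal, with $\|F\|_2\le R_j$, and $\|z\|_T\le R_jE_g$. Lemma 1(b), with $\varepsilon=0$ and $\theta=j$, gives
$$\Big(\int_0^T|(\sigma_t^jg)(t+j)|^2dt\Big)^{1/2}\le5\sqrt j\,R_j^2\big(E_g+\sqrt{\lambda_0}\big).$$

By (10), $\alpha_j=O(e^{-(j-1)^{2/3}})$, whereas $R_j^2=O(e^{4\sqrt j})$. Hence $\Sigma=5\sum_j\alpha_j\sqrt jR_j^2$ is a finite absolute constant. The squares of the $E_g$ sum to at most $E^2$ over the components. So the vector (24) has norm at most $\Sigma(E+\sqrt{n_w\lambda_0})$ on $[0,T]$. With (23), this proves (22) for $c_0=3+\Sigma$. ∎

### 5.1 Closing the loop

Let $c_*=2c_0$, so that $\gamma c_0\Omega=1/2$.

On a bounded time interval, only finitely many filters contribute to (11). Between the jumps of their parameters $\lambda$, the value $u(t)$ is a locally Lipschitz function of $\hat w|_{[0,t]}$. Picard iteration therefore gives a unique local solution of (5), (12). While $\hat w$ stays bounded, there are only finitely many jumps. The solution thus continues for as long as $\hat\xi$ stays bounded.

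Let $e=\hat w-w$. On the interval of existence, (6) and (22) give
$$\|e\|_T\le\gamma c_0\|v\|_T+\tfrac12\|e\|_T+\gamma\beta'|x_m(0)|+\beta\big(|\xi(0)|+\|n\|_T\big)+\gamma\delta'.$$
With $\delta'=\delta/(2\gamma)$, this is (4) with level $c_*\gamma$. Substituting back into (22) bounds $\|\dot w-u\|_T$, and (7) then bounds $\hat\xi-\xi$. Hence the solution exists for all time. ∎

## 6 Example

The following plant shows the limits of Theorem 1:
$$\dot x=-x+w,\qquad y=w-2x+n,\qquad G(s)=\frac{s-1}{s+1}.$$
With $\hat y=\hat w-2\hat x$, consider
$$\dot{\hat x}=-\hat x+\hat w+(\hat y-y),\qquad\dot{\hat w}=(\hat y-y)+u.$$
The error dynamics are stable, and the transfer function from $\dot w-u$ to $\hat w-w$ is $-(s+3)/(s+1)^2$. Condition 1 therefore holds with $\gamma=3$.

Fix any $\Omega>0$. Consider the models $w=s^{-1}M_mv$ in $\mathcal M(\Omega)$, with $M_0=1$ and $M_m$ given by (3). Each one alone is easy to handle. The sensitivity $(2s/(s+1))^{m+1}$ gives level $2$ for $m=0$ and level $2(\Omega/m)^m$ for $m\ge1$.

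As $m\to\infty$, the function $\log^+|M_m(i\omega)|$ concentrates at the origin with Lebesgue integral $\Omega$. Its $P_1$-integral therefore tends to $\Omega/\pi$. Also $\int\log|\omega|\,dP_1=0$. Apply Lemma 2 to $M_0$ and $M_m$, and let $m\to\infty$. Every observer with a common level $\gamma'$ on $\mathcal M(\Omega)$ then satisfies
$$\gamma'\ge e^{\Omega/\pi}/\sqrt2.$$
Rescaling time produces a plant satisfying Condition 1 with any given $\gamma$, for which
$$\gamma'\ge\frac{\gamma}{3\sqrt2}\exp\Big(\frac{\gamma\Omega}{3\pi}\Big).$$
A level of order $\gamma$ thus forces $\Omega=O(1/\gamma)$, which is the order attained in Theorem 1.

For a linear observer on the original plant, use $M_0$ and $K-1$ further chains chosen successively as in (20). Lemma 2 gives $\gamma'\ge e^{(K-1)\Omega/\pi-1}/\sqrt K$ for every $K$. So no linear observer has a finite common level on $\mathcal M(\Omega)$, however small $\Omega$ is.

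## 7 Conclusions

The first-order observer of [1] can be extended to serve every model in $\mathcal M(\Omega)$, for $\Omega$ of order $1/\gamma$, at the cost of a constant factor in gain. For the scalar plants of Theorem 3, ignorance of the model costs a factor of exact order $\Gamma$, the sensitivity peak of the competing observers. In general, neither guarantee is available to linear observers.

The constant $c_*$ produced by our proof is very large, and the observers store the whole measured past. We have not determined whether finite-dimensional observers can give the same guarantees.
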